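# Arm Delays as Memory: Best Arm Identification in Restless Markov Bandits with Finite-State Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a restless Markov bandit with $K$ arms, the arm delays and last observed states form the state of a Markov decision problem. We ask how much a policy must remember *in addition to* this state to identify the best arm with error probability at most $\epsilon$, when the transition matrices are known up to a permutation. Let $L_j$ be the $j$-fold iterated logarithm of $1/\epsilon$. For time-invariant policies with $m$ additional states, $m$ above a constant, the optimal expected stopping time has order $L_1(1+L_K/m)$, up to a factor $\log^2(2+L_K/m)$. Thus order $L_K$ states are necessary and sufficient for the usual $O(\log(1/\epsilon))$ stopping time. Each arm contributes one logarithm, because a number can be stored in the instant at which the arm is pulled. We also bound the leading constant in each range $L_{K-k+1}\ll m\ll L_{K-k}$, where only $k$ arms can be followed concurrently. The bounds coincide for two arms, and show that the whole advantage of restless over rested arms is then lost with $o(L_1)$ states. For every $K$, there are instances whose speed of identification is essentially proportional to $k$.

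## I. Introduction

Suppose that $K\ge2$ independent ergodic Markov chains run side by side, and that a decision entity may inspect one of them per time slot. It knows the $K$ transition probability matrices (TPMs), but not which arm has which. It must name the arm with the largest stationary mean, with error probability at most $\epsilon$ and in the least expected time.

Karthik, Reddy and Tan [1] analyse this problem through a Markov decision problem (MDP). Its state lists each arm's *delay*, the time since the arm was last pulled, together with its *last observed state*. They cap the delays at a value $R$ and give a policy whose expected stopping time is asymptotically at most $\log(1/\epsilon)/T_R^\star$, where $T_R^\star$ is the value of a finite linear program.

### A. What Must Be Remembered Besides the MDP State?

One purpose of the cap in [1] is implementation with finite memory. However, the policy of [1] also maintains log-likelihood ratios, whose range grows as $\epsilon\downarrow0$. The MDP state has to be kept in any case, so it is natural to ask whether this second record is needed. Can a stationary policy on the MDP, helped by a few internal states, identify the best arm at full speed?

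### B. Delays as Storage

Under a fixed cap the answer is no. Without one, the delays are variables that the policy can write to. Pulling an otherwise unused arm in slot $x$ of a prearranged window stores the number $x$, which can be read from the delay until the next pull. Writing a large number takes a long time, and evidence must be collected meanwhile. We determine what this slow memory is worth.

### C. Prior Works on Identification and on Finite Memory

Fixed-confidence identification was studied for independent observations in [4] and for rested Markov arms in [5], building on Chernoff [6]. For restless arms, [2] treats odd arm detection, and [3] treats unknown TPMs under a delay cap. These policies keep likelihoods or counts of unrestricted size. Works on space-bounded bandits [12], [13] count machine words or stored arms, and a word can hold such a count.

Hellman and Cover [7] showed that a time-invariant $m$-state test with bounded likelihood ratios has error at least $e^{-O(m)}$. Cover [8] showed that a free clock permits vanishing error with boundedly many states. For two states and a clock, the decay is subexponential [9]. See [10] for a survey.

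The closest trade-off we know is that of Wu, Wang and Deng [11] for streaming mean estimation. There, the usual confidence cost is multiplied by a slowly growing threshold divided by the number of states. For $K=2$ our only spare delay acts as a clock, and our order bound is of this kind. The new phenomena here come from having several rewritable delays, and from the competition between observing an arm and storing data in it.

Several tools are borrowed. Lemma 3 is the Hellman–Cover phenomenon in the form of an entrywise perturbation bound (compare [14]). Lemma 4 is a single-clock estimate for which we claim no priority. Its proof uses the potential functions of [15] and a comparison with extreme mass movements as in [16]. We also use AND/OR amplification [8], [17] and the majority counter of [18].

### D. Contributions

- In Section III, we show that $m$ additional states force an expected stopping time $\Omega(L_1(1+L_K/m))$, however the delays are used.
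- In Section IV, we construct a policy that matches this bound up to a factor $\log^2(2+L_K/m)$. A fixed number of states therefore gives $L_1L_K^{1+o(1)}$.
- In the same sections, we bound the leading constant in each range $L_{K-k+1}\ll m\ll L_{K-k}$. In Section VI, we show that these ranges can all have different constants.

### E. Paper Organisation

Section II sets up the problem. Sections III and IV give the two bounds, and Section V combines them. Section VI treats special cases, and Section VII concludes. The proofs are in Appendices A–E.

## II. Notations and Preliminaries

We use the model of [1]. The TPMs $P_1,\dots,P_K$ on a finite set $\mathcal S$ are irreducible and aperiodic, and have the same zero entries. A given function $f:\mathcal S\to\mathbb R$ has its strictly largest stationary mean under $P_1$.

An *assignment* $C$ distributes these TPMs among the arms. Arm $a$ then has TPM $P_C^a$ and stationary law $\mu_C^a$. The best arm $a^\star(C)$ is the one with TPM $P_1$, and $\mathsf{Alt}(C)$ is the set of assignments with a different best arm. The chains $(X_t^a)_{t\ge0}$ are independent, move in every slot, and have an initial law that does not depend on $C$.

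Arms $1,\dots,K$ are pulled at times $0,\dots,K-1$. For $t\ge K$, let $d_a(t)$ be the time since the last pull of arm $a$ before $t$, and let $i_a(t)$ be the state seen at that pull. The sorted delays are $1=d_{(1)}<\dots<d_{(K)}$.

Logarithms are natural, $\log^{(j)}$ is the $j$-fold iterate, and
$$L_j=\log^{(j)}(1/\epsilon).$$
We write $x\ll y$ if $x/y\to0$ as $\epsilon\downarrow0$. The TPMs are fixed throughout, and constants may depend on them.

### A. Policy and Problem Definition

An *$m$-state policy* has an internal state $W_t\in\{1,\dots,m\}$, with $W_K=1$. At each time $t\ge K$, it either stops and declares an arm, or chooses the arm to pull and the next state $W_{t+1}$. The choice is drawn from a distribution that depends only on $(\underline d(t),\underline i(t),W_t)$. This rule may be designed for the given $\epsilon$ and list of TPMs.

Let $\Pi(\epsilon)$ be the set of policies that, under every assignment, stop almost surely and err with probability at most $\epsilon$. Fix $C$ and let $\tau$ be the stopping time. We study
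$$\tau_m^\star(\epsilon)=\inf\{\mathbb E_C^\pi[\tau]:\ \pi\in\Pi(\epsilon)\text{ is an $m$-state policy}\}.$$

### B. Information Rates with $k$ Arms

For $C'\in\mathsf{Alt}(C)$, define
$$D_a(C')=\sum_i\mu_C^a(i)\,D\big(P_C^a(\cdot|i)\,\|\,P_{C'}^a(\cdot|i)\big),\qquad U_k=\min_{C'\in\mathsf{Alt}(C)}\ \max_{|B|=k}\ \sum_{a\in B}D_a(C').$$
Here $D$ is relative entropy and $B$ ranges over sets of arms. The constant $U_k$ corresponds to watching $k$ arms continuously.

A *flow on $B$* is a finitely supported distribution $\nu$ of triples $(\underline d,\underline i,a)$, for the bandit formed by the arms in $B$, that satisfies the flow constraint of [1]. That is, if the triple is drawn from $\nu$ and arm $a$ is pulled under $C$, then the next MDP state has the same law as $(\underline d,\underline i)$. Put
$$I(\nu,C')=\sum_{\underline d,\underline i,a}\nu(\underline d,\underline i,a)\,D\big((P_C^a)^{d_a}(\cdot|i_a)\,\|\,(P_{C'}^a)^{d_a}(\cdot|i_a)\big),$$
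$$V_k=\sup\ \min_{C'\in\mathsf{Alt}(C)}\ \sum_{j=1}^Jw_j\,I(\nu_j,C').\tag{1}$$
The supremum is over finite probability vectors $w$ and flows $\nu_j$ on sets of at most $k$ arms.

A flow on one arm always has delay $1$. Hence
$$V_1=\max_w\min_{C'}\sum_aw_aD_a(C')>0,$$
which is Chernoff's max–min constant for rested arms. Every feasible point of the program defining $T_R^\star$ is a flow on all the arms, so $V_K\ge\lim_{R\to\infty}T_R^\star$.

## III. Lower Bound

**Proposition 1.** There are $c,\epsilon_0>0$ with the following properties.

(a) For all $m\ge1$ and $\epsilon\le\epsilon_0$, we have $\tau_m^\star(\epsilon)\ge cL_1(1+L_K/m)$.

(b) If $1\le k<K$ and $m=m(\epsilon)\ll L_{K-k}$, then $\liminf_{\epsilon\downarrow0}\tau_m^\star(\epsilon)/L_1\ge1/U_k$.

(c) If $\epsilon\le\epsilon_0$ and an $m$-state policy in $\Pi(\epsilon)$ keeps all delays at most $R$, then $mR^{K-1}\ge cL_1$.

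*Proof.* Counting states proves (c), but cannot prove (a) or (b), as the delays are unbounded. We pass from $C$ to $C'$ through hybrid laws, in which the arms follow $C'$ only while the smallest delays lie below given thresholds. While $d_{(j)}$ exceeds its threshold, the $K-j+1$ oldest arms are seldom pulled, so their delays are almost read-only. This makes consecutive hybrids close. The details are in Appendices A and B. ∎

## IV. Achievability

### A. Tests

A *test of $C$ on $B$*, of length $n$ and with $m$ states, runs for exactly $n$ slots, pulls only arms in $B$, and ends by *passing* or *failing*. It may consult the time elapsed since it began, an $m$-valued internal state, and the delays and last observed states of the arms in $B$.

The test has *errors* $(\alpha,\beta)$ if, conditionally on any past, including the states of all arms,

- it fails with probability at most $\alpha$ under $C$, and
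- it passes with probability at most $\beta(C')$ under each $C'\in\mathsf{Alt}(C)$.

When $\beta=e^{-n\rho}$, we call the function $\rho$ its *rate*. Since the bounds are conditional, they multiply over tests run in succession.

Call a flow *irreducible* if the sampling rule $\nu(a|\underline d,\underline i)$ induces an irreducible chain on the states in its support. Splitting that chain into closed classes writes any flow as a mixture of irreducible flows. These therefore suffice in (1).

**Lemma 1.** Let $\nu$ be an irreducible flow on $B$, and let $\alpha,\delta>0$. For every large $b$, there is a finite-state test on $B$ of length $b$ with errors $(\alpha,e^{-b(I(\nu,\cdot)-\delta)^+})$.

*Proof.* See Appendix C. ∎

### B. Storing a Counter in a Delay

For $0<\delta\le1/4$, put $\alpha_\delta=(2e^2)^{-1/\delta}$.

**Lemma 2.** Suppose that a test on $B$ has length $b$, $m$ states and errors $(\alpha_\delta^{\,s},e^{-b\rho})$, where $s\ge1$ and $\rho\ge0$. Let $n\ge1/\alpha_\delta$ and $u=\lceil(\log n)/s\rceil$, and assume $ub\le\delta n$. Put
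$$\rho'=\big((1-3\delta)\rho-1/b\big)^+.$$
Then there is a test of length $n$ with errors $(\alpha_\delta,e^{-n\rho'})$

(i) on $B$, with $2(u+1)m$ states;

(ii) on $B\cup\{a\}$, for any $a\notin B$, with $4m$ states, provided that $u+1\le\delta b$.

*Proof.* See Appendix C. ∎

Thus one spare arm lengthens a test exponentially and multiplies the number of states only by four. Given $r\ge0$ spare arms and a large target length $n$, define
$$n_r=n,\qquad n_{j-1}=\big\lceil(\lceil\log n_j\rceil+1)/\delta\big\rceil,\qquad\text{so that}\quad\log n_0\sim\log^{(r+1)}n .$$
Suppose that $b\lceil\log n_0\rceil\le\delta n_0$. Apply (i) to reach length $n_0$. Then apply (ii), with $s=1$ and a new arm each time, to reach $n_1,\dots,n_r$. We call the result the *$r$-arm extension* of the original test. It fails under $C$ with probability at most $\alpha_\delta$, and
$$\text{states}\le2\cdot4^r\Big(\frac{\log n_0}{s}+2\Big)m,\qquad\text{rate}\ge(1-3\delta)^r\Big((1-3\delta)\rho-\frac1b\Big)-\frac r{n_0}.\tag{2}$$

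### C. A Policy for Finding the Best Arm

Take $J$ tests of $C$ with errors $(\alpha_\delta,\beta_j)$, each of which leaves at least one arm unused. Relabelling the arms gives corresponding tests of every other assignment. The policy repeats the following round.

1. Pull each arm a fixed number of times in succession. Let $\hat C$ be the assignment closest to the empirical transition frequencies.
2. Run the $J$ tests of $\hat C$ in turn. Just before each test, pull an arm that it does not use. The delay of this arm supplies the elapsed time.
3. If all the tests pass, stop and declare $a^\star(\hat C)$.

This is a time-invariant policy. Its number of states is at most a constant times that of its largest test.

By the ergodic theorem, a fixed length in step 1 makes $\hat C$ correct with conditional probability at least $1-\delta$. Each round then stops with conditional probability at least $p=1-\delta-J\alpha_\delta$. A wrong declaration requires all tests to pass while the true assignment lies in $\mathsf{Alt}(\hat C)$. For $p>0$, it follows that under every assignment
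$$\mathbb E[\text{rounds}]\le\frac1p,\qquad\mathbb P(\text{error})\le\frac1p\max_{C'\in\mathsf{Alt}(C)}\prod_j\beta_j(C').\tag{3}$$

**Proposition 2.** (a) There are $m_0,c,\epsilon_0>0$ such that, for $m\ge m_0$ and $\epsilon\le\epsilon_0$,
$$\tau_m^\star(\epsilon)\le cL_1(2+L_K/m)\log^2(2+L_K/m).$$

(b) If $1\le k\le K$ and $m\gg L_{K-k+1}$, then $\limsup_{\epsilon\downarrow0}\tau_m^\star(\epsilon)/L_1\le1/V_k$.

*Proof.* See Appendix D. ∎

## V. Main Result

**Theorem 1.** For every instance with $K\ge2$ arms, there are $m_0,c_1,c_2,\epsilon_0>0$ such that, for all $m\ge m_0$ and $\epsilon\le\epsilon_0$,
$$c_1L_1\Big(2+\frac{L_K}m\Big)\le\tau_m^\star(\epsilon)\le c_2L_1\Big(2+\frac{L_K}m\Big)\log^2\Big(2+\frac{L_K}m\Big).$$
Moreover, the following hold as $\epsilon\downarrow0$.

1. $\tau_m^\star(\epsilon)=O(\log(1/\epsilon))$ if and only if $m=\Omega(\log^{(K)}(1/\epsilon))$.
2. For fixed $m\ge m_0$, we have $\tau_m^\star(\epsilon)=\log(1/\epsilon)\,\big(\log^{(K)}(1/\epsilon)\big)^{1+o(1)}$.
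3. If $1\le k<K$ and $L_{K-k+1}\ll m\ll L_{K-k}$, then
$$\frac1{U_k}\le\liminf\frac{\tau_m^\star(\epsilon)}{\log(1/\epsilon)}\le\limsup\frac{\tau_m^\star(\epsilon)}{\log(1/\epsilon)}\le\frac1{V_k}.$$
4. If $m\gg L_1$, then $\limsup\tau_m^\star(\epsilon)/\log(1/\epsilon)\le1/V_K\le1/\lim_RT_R^\star$.

*Proof.* The first display and items 1 and 2 follow from Propositions 1(a) and 2(a). Items 3 and 4 follow from Propositions 1(b) and 2(b). ∎

## VI. On the Gap Between $U_k$ and $V_k$

For $K=2$ there is one alternative, so $U_1=V_1=\max(D_1,D_2)$. Consequently,
$$\lim_{\epsilon\downarrow0}\frac{\tau_m^\star(\epsilon)}{\log(1/\epsilon)}=\frac1{\max(D_1,D_2)}\qquad\text{if }\ \log\log\frac1\epsilon\ll m\ll\log\frac1\epsilon .$$
Throughout this range, two restless arms have exactly the constant of rested arms.

If every TPM has identical rows, the lower bound of [1, Proposition 1] for unrestricted policies equals $1/V_1$. For any $K$, every $m\gg L_K$ then attains the unrestricted optimum.

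With Markov observations, all the ranges in Theorem 1 can matter.

**Proposition 3.** For every $K\ge2$ and $\delta>0$, there is an instance with $|\mathcal S|=2K$ such that
$$V_k\ge(1-\delta)kV_1\quad\text{and}\quad U_k\le(1+\delta)kV_1\qquad(1\le k\le K).$$

*Proof.* See Appendix E. ∎

On this instance, the optimal time in the $k$th range is close to $L_1/(kV_1)$. Each exponential increase of the internal memory releases one more arm for observation.

## VII. Concluding Remarks and Discussion

1. Beyond the MDP state, order $\log^{(K)}(1/\epsilon)$ states are necessary and sufficient for identification in time $O(\log(1/\epsilon))$. Under a fixed delay cap, order $\log(1/\epsilon)$ states are necessary merely to meet the error constraint.
2. The delays themselves occupy memory. Our results measure how nearly the MDP state suffices for the whole task, and do not assert a saving in the total number of bits.
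3. We have not determined how much of the factor $\log^2(2+L_K/m)$ is necessary, the order of $\tau_m^\star$ for $m<m_0$, or the exact constant between $1/U_k$ and $1/V_k$ for general instances with $K\ge3$.

## Appendix A. Two Lemmas on Perturbed Markov Chains

Fix $A>0$. Call two Markov kernels $p,q$ *$N$-close* if they differ in at most $N$ rows and $e^{-A}p\le q\le e^Ap$ entrywise.

**Lemma 3.** For $N$-close kernels on a countable set and a common initial law, the probabilities of ever hitting a given set differ by a factor of at most $e^{2AN}$.

*Proof.* It suffices to change one row $v$, outside the target. From a state $w$, let $a(w)$ be the probability of hitting the target before $v$, and let $1-b(w)$ be that of hitting $v$ before the target. Neither depends on row $v$. The hitting probability from $x$ is
$$a(x)+(1-b(x))\frac{\sum_wp(w|v)a(w)}{\sum_wp(w|v)b(w)},$$
with $0/0=0$. Each of the two sums changes by a factor of at most $e^A$. ∎

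**Lemma 4.** Let $p,q$ be $N$-close kernels on a finite directed acyclic graph, with $N\ge2$. Start both walks at the same node, and let $\bar p,\bar q$ be the laws of the sinks they reach. Then
$$D(\bar p\|\bar q)\le c_AN/\log N,$$
where $c_A$ depends only on $A$.

*Proof.* Process the non-sink nodes in topological order, each time passing the node's mass to its successors. For the current mass distributions $p',q'$, consider the concave function
$$F(x)=\sum_v\min\{xp'(v),q'(v)\},\qquad x>0.$$
Initially $F(x)=\min(x,1)$.

Processing a node $v$ with masses $(a,b)$ replaces $\min(xa,b)$ by $\sum_w\min\{xa\,p(w|v),\,b\,q(w|v)\}$, and then merges masses at the successors. Merging cannot decrease $F$. The replacement changes nothing if the two rows agree or if $a=b=0$. Otherwise it can change $F(x)$ only for $e^{-A}b/a<x<e^Ab/a$. With $\Lambda=e^{2A}$, this interval contains at most one point of the grid $\{\Lambda^{-z}:z\in\mathbb Z\}$. Let $z_1,\dots,z_{N'}$, with $N'\le N$, list the indices that arise, in order.

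Define an integer walk $S$ starting at $0$. At stage $t$, toss an independent coin that shows "down" with probability $1/(\Lambda+1)$ and "up" otherwise. The walk takes the indicated unit step if it is at $z_t$, and stays still otherwise. Then $\Lambda^{-S}$ is a martingale.

Let $G(x)=\mathbb E\min(x,\Lambda^{-S})$. Stage $t$ leaves $G$ unchanged at all grid points except $\Lambda^{-z_t}$, and makes it affine between the two neighbours of that point. We claim that $F\ge G$ on the grid throughout. At those other grid points, $F$ does not decrease. At $\Lambda^{-z_t}$, the inequality follows from the two neighbours and the concavity of $F$. This proves the claim by induction. As $G$ is affine between consecutive grid points, $F\ge G$ everywhere.

A positive random variable $\xi$ with finitely many values and mean one satisfies
$$\mathbb E[-\log\xi]=\int_0^\infty\big(\min(x,1)-\mathbb E\min(x,\xi)\big)\frac{dx}{x^2}.$$
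Apply this to $\bar q/\bar p$ under $\bar p$, and to the final value of $\Lambda^{-S}$. It gives $D(\bar p\|\bar q)\le\mathbb E[S]\log\Lambda$.

Let $N_z=|\{t:z_t=z\}|$. Call $z$ *blocked* if all its $N_z$ coins show "down". Sites are blocked independently, with probabilities $(\Lambda+1)^{-N_z}$, and $S$ never passes the first blocked site $z\ge0$. All but at most $2N\log(\Lambda+1)/\log N$ sites are blocked with probability at least $N^{-1/2}$. Hence
$$\mathbb E[S]\le\frac{2N\log(\Lambda+1)}{\log N}+\sqrt N.\qquad∎$$

## Appendix B. Proof of Proposition 1

Fix an $m$-state policy in $\Pi(\epsilon)$ and an alternative $C'\in\mathsf{Alt}(C)$. Set
$$A=K\max\log\frac{P_a(j|i)}{P_b(j|i)},$$
the maximum being over all $a,b$ and all positive entries.

Add two internal states, *yes* and *no*. Instead of stopping, the policy enters *yes* if it would declare $a^\star(C)$, and *no* otherwise. It then stays in that state and pulls arm 1 forever. The process
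$$Y_t=\big(\underline d(K+t),\ \underline i(K+t),\ W_{K+t},\ \underline X_{K+t-1}\big),\qquad t\ge0,$$
is a time-homogeneous Markov chain under both $C$ and $C'$. Its two kernels agree entrywise within a factor $e^A$. Each sorted delay vector corresponds to at most $\bar m=(m+2)K!\,|\mathcal S|^{2K}$ states.

Let $\sigma$ be the first time at which $Y$ shows *yes*. A *hybrid* is a law of $Y$ in which $Y_0$ is distributed as under $C$, and each state uses its row from one of the two kernels. For a horizon $n$ and a hybrid $\mathbb Q$, put
$$E=\{\sigma\le n\},\qquad h(\mathbb Q)=\frac{1+\log(1/\mathbb Q(E))}n .$$
The event $E$ is determined by $Y_n$.

Let $\mathbb Q_1$ use $C'$ in every row. The laws of $Y_0$ under $C$ and $C'$ agree within a factor $e^{AK}$, so
$$\mathbb Q_1(\sigma<\infty)\le e^{AK}\epsilon,\qquad n\,h(\mathbb Q_1)\ge L_1-AK.\tag{4}$$

### A. Episodes

Fix $2\le j\le K$ and an integer $1\le\ell\le n$. A *$(j,\ell)$-episode* starts at any time $t<n$ at which $d_{(j)}>\ell$ and no episode is running. Let $B$ be the $j-1$ arms with the smallest delays at that time. The episode ends at the first $t'>t$ such that

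- the arm just pulled is outside $B$, or
- $t'=t+\ell$, or
- $t'=n$.

Its *exit* is $(t',Y_{t'})$, and the next episode may start at $t'$. At times $t,\dots,t'-1$, the arms in $B$ keep the smallest delays, and $d_{(j)}>\ell$.

Pulls of a given arm at delay greater than $\ell$ are more than $\ell$ slots apart. The number of episodes is therefore at most
$$K(n/\ell+1)+n/\ell+1\le3Kn/\ell .$$

**Lemma 5.** Let the hybrids $\mathbb Q,\mathbb Q'$ agree in all rows with $d_{(j)}\le\ell$. Let $\kappa\ge0$ and $0\le\gamma\le A$. Suppose that, from every start of an episode, the relative entropy of the exit under $\mathbb Q$ with respect to $\mathbb Q'$ is at most $\kappa+\gamma\,\mathbb E_{\mathbb Q}[t'-t]$. Then
$$h(\mathbb Q')\le\gamma+\frac{3K\kappa}{\ell}+2h(\mathbb Q)+3A\sqrt{3K\ell\,h(\mathbb Q)}.$$

*Proof.* Delete from $(Y_0,\dots,Y_n)$ the states strictly inside episodes, keeping the times of the others. The remaining record determines $E$. Its log-likelihood ratio is $Z=\sum_e\zeta_e$, where $\zeta_e$ is the log-likelihood ratio of the exit of episode $e$ given its start. We have $|\zeta_e|\le A\ell$.

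The variables $\zeta_e-\gamma(t_e'-t_e)$ lie in $[-2A\ell,A\ell]$ and have conditional $\mathbb Q$-mean at most $\kappa$. Pad them with zeros to $M=\lfloor3Kn/\ell\rfloor$ terms. The episode lengths sum to at most $n$. With $x=3A\ell\sqrt{Mn\,h(\mathbb Q)}$, the Azuma–Hoeffding inequality gives
$$\mathbb Q(Z>\gamma n+M\kappa+x)\le\exp\Big(-\frac{2x^2}{9A^2\ell^2M}\Big)=e^{-2nh(\mathbb Q)}\le\tfrac12\mathbb Q(E).$$
A change of measure yields
$$\mathbb Q'(E)\ge\tfrac12\mathbb Q(E)\,e^{-\gamma n-M\kappa-x}.$$
Take logarithms and use $(\log2)/n\le h(\mathbb Q)$. ∎

### B. A Hierarchy of Time Scales

Fix $k\in\{0,\dots,K-1\}$, $\delta\in(0,1/2)$ and an integer $\ell\ge1$. Set $\ell_j=\ell$ for $2\le j\le k+1$. Set $g_K=n$ and
$$\ell_j=\lfloor g_j^{1/(K+2)}\rfloor,\qquad g_{j-1}=\log\ell_j\qquad(j=K,\dots,k+2).$$
Then $g_j=\Theta(\log^{(K-j)}n)$, and $\ell_2\le\dots\le\ell_K\le n$ for large $n$.

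Let $\mathbb Q_j$ be the hybrid that uses $C'$ exactly at the states with $d_{(i)}\le\ell_i$ for all $2\le i\le j$. This agrees with the definition of $\mathbb Q_1$.

**Lemma 6.** Suppose that $m\le g_{k+1}$ and $\mathbb P_C(\sigma\le(1-\delta)n)\ge\delta$. For large $n$,
$$h(\mathbb Q_{k+1})\le c\,m/g_{k+1}.$$
The constant $c$ and the threshold on $n$ depend only on the TPMs, $\delta$ and $\ell$.

*Proof.* Write $H_j=\ell_2\cdots\ell_j$, with $H_1=1$. We prove by descending induction on $j=K,\dots,k+1$ that
$$h(\mathbb Q_j)\le c_j\,mH_j/g_j.\tag{5}$$

*The case $j=K$.* The kernel of $\mathbb Q_K$ differs from that of $C$ in at most $N=\bar mH_K$ rows. Let
$$\theta=\frac{2AN+\log(2/\delta)}{\delta n}.$$
The quantity $\mathbb E[e^{-\theta\sigma}]$ is the probability of hitting *yes* when the chain survives each step with probability $e^{-\theta}$. Lemma 3, applied to the killed chains, gives
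$$\mathbb Q_K(E)+e^{-\theta n}\ge\mathbb E_{\mathbb Q_K}[e^{-\theta\sigma}]\ge e^{-2AN}\,\delta\,e^{-\theta(1-\delta)n}=2e^{-\theta n}.$$
Hence $h(\mathbb Q_K)\le\theta+1/n$, which is (5).

*From $j$ to $j-1$, for $j\ge k+2$.* For large $n$,
$$c_jm\le c_j\log\ell_{k+2}\le\ell_j,\qquad H_j\le\ell_j^{K-1},\qquad g_j\ge\ell_j^{K+2}.$$
Thus (5) gives $h(\mathbb Q_j)\le\ell_j^{-2}$.

The hybrids $\mathbb Q_j$ and $\mathbb Q_{j-1}$ differ only at states with $d_{(j)}>\ell_j$ and $d_{(i)}\le\ell_i$ for $2\le i<j$. Fix the start of a $(j,\ell_j)$-episode. The pairs (time, state) reachable in the episode form a finite acyclic graph whose sinks are the exits. Before the exit, the delays outside $B$ are determined by the time. So at each of at most $\ell_j$ times, the two kernels differ at no more than $\bar mH_{j-1}$ nodes.

By Lemma 4, the relative entropy of the exit is at most
$$\kappa=c_A\,\ell_j\,\bar mH_{j-1}/\log\ell_j.$$
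Lemma 5, with $\gamma=0$, now gives
$$h(\mathbb Q_{j-1})\le\frac{3Kc_A\bar mH_{j-1}}{\log\ell_j}+O(\ell_j^{-1/2}).$$
Since $\log\ell_j=g_{j-1}$, this is (5) for $j-1$. ∎

### C. The Final Steps

*Part (a).* Assume $\mathbb E_C[\tau]<\infty$ and $\epsilon\le1/4$. Take $k=0$, $\delta=1/4$ and $n=\lceil4\mathbb E_C[\tau]\rceil$. On a correct declaration $\sigma\le\tau$, so Markov's inequality gives $\mathbb P_C(\sigma\le3n/4)\ge1/4$.

It follows that $\mathbb Q_1(E)\ge e^{-An}/4$. By (4), $n=\Omega(L_1)$, and hence $g_1=\Omega(L_K)$. If $m>g_1$, this already proves (a). Otherwise, Lemma 6 and (4) give $L_1-AK\le cnm/g_1$, so that also $n=\Omega(L_1L_K/m)$.

*Part (b).* Let $C'$ attain the minimum defining $U_k$. Note that $0<U_k\le A$. The hybrids $\mathbb Q_{k+1}$ and $\mathbb Q_1$ agree where $d_{(k+1)}\le\ell$. During a $(k+1,\ell)$-episode, they follow $C$ and $C'$ respectively.

To bound the relative entropy of the exit, first reveal the policy's choices and the transitions of the arms in $B$ until the episode ends. Then reveal the final states of the other arms. These data determine the exit.

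- The policy's choices have the same conditional laws under both assignments, and contribute nothing.
- Given the start, the arms outside $B$ are independent of the first part of the data. Each contributes at most $\sup_{d,i}D((P_C^a)^d(\cdot|i)\|(P_{C'}^a)^d(\cdot|i))$. This is finite, since the powers have equal supports and positive limits.
- An arm $a\in B$ in state $i$ contributes $r_a(i)=D(P_C^a(\cdot|i)\|P_{C'}^a(\cdot|i))$ per step. Solve the Poisson equation $r_a=D_a(C')+\psi_a-P_C^a\psi_a$. By optional stopping, the expected total is at most $D_a(C')\,\mathbb E[t'-t]+2\|\psi_a\|_\infty$.

By the chain rule and data processing, Lemma 5 applies with $\gamma=U_k$ and a constant $\kappa$ that does not depend on $\ell$ or on the policy.

Given $\delta$, choose $\ell$ with $3K\kappa/\ell\le\delta U_k$, and let $n=\lfloor(1-\delta)L_1/U_k\rfloor$. Then $g_{k+1}=\Theta(L_{K-k})\gg m$. Suppose that $\mathbb P_C(\sigma\le(1-\delta)n)\ge\delta$. Lemma 6 gives $h(\mathbb Q_{k+1})=o(1)$, uniformly over policies. Lemma 5 and (4) then give
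$$L_1-AK\le(1-\delta)(1+\delta+o(1))L_1,$$
which is false for small $\epsilon$. Therefore $\mathbb E_C[\tau]\ge(1-\delta-\epsilon)(1-\delta)n$. Let $\epsilon\downarrow0$ and then $\delta\downarrow0$.

*Part (c).* At most $\bar mR^{K-1}$ states can be visited before stopping, and only their rows affect the probability of hitting *yes*. Lemma 3 and (4) give
$$e^{AK}\epsilon\ge(1-\epsilon)\,e^{-2A\bar mR^{K-1}}.\qquad∎$$

## Appendix C. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix an MDP state $y$ in the support of $\nu$, and let $R$ bound its delays. By the flow constraint, $y$ is the end of a path of $R$ pulls within the support. These pulls include every arm of $B$, and so determine the delays in $y$. Choose $M$ so that all powers $P_a^d$ with $d\ge M$ are positive.

The test makes $M$ arbitrary pulls in $B$, followed by these $R$ pulls, and repeats this until the result is $y$. Each attempt succeeds with conditional probability bounded away from zero. From then on, the test samples according to $\nu(a|\underline d,\underline i)$. Over the pulls made after reaching $y$, it forms
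$$Z_{C'}=\sum\log\frac{(P_C^a)^{d_a}(j|i_a)}{(P_{C'}^a)^{d_a}(j|i_a)},$$
where $a$ is the arm pulled and $j$ is the state observed. After $b$ slots in all, it passes if $y$ was reached and $Z_{C'}\ge b(I(\nu,C')-\delta)$ for every alternative. Storing its whole history takes finitely many states.

Under $C$, the ergodic theorem gives $Z_{C'}/b\to I(\nu,C')$ in probability, uniformly in the past. Once $y$ is reached, every arm of $B$ has been observed within the test. Under $C'$, the denominators above are therefore the true conditional probabilities, and $e^{Z_{C'}}$ has conditional mean one. Markov's inequality bounds the probability of passing. ∎

*Proof of Lemma 2.* Run copies of the given test in groups of $u$. In case (ii), follow each copy by a window of $u+1$ slots. Run as many complete groups as fit into $n$ slots, and fill the remainder with pulls in $B$. Pass if no group contains more than $\delta u$ failures.

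In both cases, the number $M$ of copies satisfies
$$\frac nb\ge M\ge\frac n{(1+\delta)b}-u\ge(1-2\delta)\frac nb .$$

Under $C$, a given group has too many failures with probability at most
$$2^u\alpha_\delta^{\,s\delta u}\le e^{-2su}\le n^{-2}.$$
The test thus fails with probability at most $1/n\le\alpha_\delta$.

The test can pass only if at least $(1-\delta)M$ copies pass. Under $C'$, this has probability at most
$$2^Me^{-b\rho(C')(1-\delta)M}\le\exp\big(n/b-(1-3\delta)n\rho(C')\big).$$

It remains to count states. In (i), we store the state of the current copy, the failure count of the current group, and a flag recording whether any count has exceeded $\delta u$.

In (ii), we replace the count by one bit holding the latest verdict. Number the slots of each window $0,\dots,u$. Pull arm $a$ in slot $x$, where $x$ is the number of failures so far in the group, and pull an arm of $B$ in the other slots.

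Until this pull is made, the elapsed time and $d_a$ locate the previous pull of $a$ in the preceding window. This gives the previous count, which is taken to be $0$ for the first copy of a group. Adding the stored verdict gives $x$. The flag is updated when the pull is made. Afterwards, $d_a$ shows that this window's pull has already occurred. Hence $4m$ states suffice. ∎

## Appendix D. Proof of Proposition 2

### A. Part (a)

We have $D_{a^\star(C)}(C')>0$ for every alternative. Lemma 1 therefore gives a fixed test on the single arm $a^\star(C)$ with errors $(1/4,1/4)$.

Taking the AND or the OR of consecutive copies of a test costs one bit of memory, since the elapsed time is available. For integers $j,s\ge2$, apply the following operations in succession.

| Operation | Resulting errors |
|---|---|
| AND of $j$ copies | $(1-(3/4)^j,\ 4^{-j})$ |
| OR of $2^j$ copies | $(2^{-j},\ 2^{-j})$ |
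| AND of $2^{j-2}$ copies | $(1/4,\ 2^{-j2^{j-2}})$ |
| OR of $8s$ copies | $(4^{-8s},\ 8s\,2^{-j2^{j-2}})$ |

The second row uses $\exp(-(3/2)^j)\le2^{-j}$. Choose the least $j$ that makes the final entry at most $e^{-8}$, so that $j2^j=O(\log s)$. Note that $4^{-8}\le\alpha_{1/4}$. We obtain a test with errors $(\alpha_{1/4}^{\,s},e^{-8})$ and length $b=O(s\log^2s)$. Its number of states does not depend on $s$.

Use the policy of Section IV-C with $J=1$, $\delta=1/4$, and the $(K-2)$-arm extension of this test to length
$$n=\lceil4^Kb(L_1+1)\rceil.$$
By (2), the policy has at most $M_0((\log n_0)/s+2)$ states, where $M_0\ge1$ depends only on the TPMs. Take
$$s=\lceil4M_0(2+L_K/m)\rceil.$$
Uniformly in $m$, we have $b=O(L_K^2)$, $\log n\sim L_2$ and $\log n_0\sim L_K$. In particular, $b\log n_0\ll n_0$, so the extension exists for small $\epsilon$.

The number of states is at most $m/2+2M_0$, which is at most $m$ when $m\ge m_0=4M_0$. By (2), with $\rho=8/b$, the rate is at least
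$$\frac{4^{-(K-2)}}b-\frac K{n_0}\ge\frac{4^{-K}}b.$$
Since $p\ge1/2$, (3) bounds the error by $2e^{-L_1-1}\le\epsilon$. It also bounds the expected time by $2n+O(1)=O(L_1s\log^2s)$.

### B. Part (b)

Fix a mixture of irreducible flows $\nu_1,\dots,\nu_J$ in (1), with positive weights and value $V>0$. Let $0<\eta<\min(V,1/4)$. It suffices to attain a limiting ratio that tends to $1/V$ as $\eta\downarrow0$, using $O(L_{K-k+1})$ states for each fixed $\eta$.

*The case $k<K$.* Let $n=\lceil(L_1+1)/(V-\eta)\rceil$. For each $j$, take the test of Lemma 1 for $\nu_j$, with $\alpha=\alpha_\delta$. Form its $(K-k-1)$-arm extension to length $\lceil w_jn\rceil$, with $s=1$. At least one arm remains unused.

Choose $\delta$ small and then $b$ large, independently of $\epsilon$. For small $\epsilon$, (2) then makes the rates at least $I(\nu_j,\cdot)-\eta$, and $p\ge1-\eta$. By (3), the error is at most $2e^{-n(V-\eta)}\le\epsilon$, and the expected time is at most $(n+O(1))/(1-\eta)$. By (2), the number of states is $O(\log^{(K-k)}n)=O(L_{K-k+1})$.

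*The case $k=K$.* Let a round consist of step 1 of Section IV-C, followed by the tests of Lemma 1 with lengths $\lceil w_jb\rceil$. Here $b$ is a large constant, so the round needs only a fixed number of states, including its own clock. The round *votes* for $a^\star(\hat C)$ if all tests pass, and abstains otherwise. We can arrange that, conditionally on the past, it votes correctly with probability at least $1-\eta$, and wrongly with probability at most $\beta=e^{-b(V-\eta)}\le1/8$.

Keep a candidate arm and a count in $\{0,\dots,N\}$, initially $0$. At count $0$, a vote installs its arm as the candidate, with count $1$. At a positive count, a vote for the candidate adds one, and any other outcome subtracts one. Declare the candidate when the count reaches $N$.

Give the count a negative sign when the candidate is wrong. The signed count rises by one on every correct vote, and never falls by more than one. The expected number of rounds is therefore at most $N/(1-2\eta)\le2N$.

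An error requires an excursion from $0$ to $-N$ through negative values, in which every downward step is a wrong vote. Such an excursion starts in a given round with conditional probability at most
$$\sum_{q\ge0}2^{N+2q}\beta^{N+q}\le2(2\beta)^N.$$
So the error is at most $4N(2\beta)^N$. This is at most $\epsilon$ for some $N\sim L_1/\log(1/(2\beta))$.

The policy has $O(L_1)$ states. A round lasts $b+O(1)$ slots, with the $O(1)$ term independent of $b$. Hence
$$\limsup_{\epsilon\downarrow0}\frac{\mathbb E_C[\tau]}{L_1}\le\frac{b+O(1)}{(1-2\eta)\big(b(V-\eta)-\log2\big)}.$$
Let $b\to\infty$ and then $\eta\downarrow0$. ∎

## Appendix E. Proof of Proposition 3

Index the arms by $\mathbb Z_K$. Let $\mathcal S=\mathbb Z_K\times\{0,1\}$ and $f(x,y)=\mathbb I\{x=1\}$. For large $\Gamma$, let $\omega$ be the distribution on $\mathbb Z_K$ with $\omega(1)=e^{-\Gamma}$ and $\omega(z)=e^{-\Gamma^2}$ for $z\ne0,1$. For small $\eta>0$, define
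$$\mu_a(x,y)=\tfrac12\,\omega(a-x),\qquad P_a(j|i)=(1-\eta)\,\mathbb I\{j=i\}+\eta\,\mu_a(j).$$
These TPMs are positive, $\mu_a$ is stationary for $P_a$, and $P_1$ has the largest mean. Take $C=(P_1,\dots,P_K)$.

The matrix $P_a^d$ has the same form as $P_a$, with $1-(1-\eta)^d$ in place of $\eta$. For fixed $\Gamma$ and $d\le K$, a first-order expansion gives
$$\sum_i\mu_a(i)\,D\big(P_a^d(\cdot|i)\,\|\,P_b^d(\cdot|i)\big)=d\eta\,G_{ab}+O(\eta^2),$$
where
$$G_{ab}=\sum_j(1-\mu_a(j))\Big(\mu_a(j)\log\frac{\mu_a(j)}{\mu_b(j)}-\mu_a(j)+\mu_b(j)\Big)\ge0.$$
As $\Gamma\to\infty$, we have $G_{ab}=\frac12\log(1/\omega(b-a))+O(1)$ for $b\ne a$. By cyclic symmetry, $G_{a,a+1}=G$ does not depend on $a$. Fix $\Gamma$ so large that $G>0$ and $G_{ab}\ge KG$ whenever $b\notin\{a,a+1\}$.

The cyclic shift is an alternative to $C$, so $U_k\le k\eta G+O(\eta^2)$.

Any non-identity permutation $\varsigma$ either is this shift or has $\varsigma(a)\notin\{a,a+1\}$ for some $a$. In both cases, $\sum_aG_{a\varsigma(a)}\ge KG$.

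Stationary round-robin sampling of a set $B$ of $k$ arms is a flow in which every pull has delay $k$. Its value against $\varsigma$ is $\eta\sum_{a\in B}G_{a\varsigma(a)}+O(\eta^2)$. Averaging over all such sets $B$ gives $V_k\ge k\eta G-O(\eta^2)$.

Finally, $V_1\le U_1$, so $V_1=\eta G+O(\eta^2)$. A sufficiently small $\eta$ proves the proposition. ∎
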